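\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\C}{\mathcal{C}}
\newcommand{\B}{\mathrm{B}}
\newcommand{\bq}{\mathbf{q}}
\DeclareMathOperator{\Viol}{Viol}
\DeclareMathOperator{\He}{He}
\DeclareMathOperator{\dz}{dz}
\DeclareMathOperator{\kl}{kl}

\begin{document}
\title{Scenario design with coupled certificates}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The scenario with certificates (SwC) theorem of Formentin, Dabbene, Tempo, Zaccarian and Savaresi bounds the violation probability of a design without parameterizing its certificates. It requires each constraint to involve the certificate at only one value of the uncertainty. We remove this restriction, and let a constraint link the certificates at any fixed number $r$ of values.

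We keep the other hypotheses: joint convexity, independent samples, and feasible sampled problems with a unique optimal design. For $n_\theta$ design variables and certificates of dimension $n_\xi$, a clustered scenario problem with
$O\big(n_\xi^{8}\ln^4(2n_\xi/\epsilon)\,(n_\theta+\ln(1/\delta))/\epsilon\big)$
samples suffices. With confidence $1-\delta$, its solution admits one certificate function that satisfies the constraint, at $r$ independent values of the uncertainty, with probability at least $1-\epsilon$. No margin and no continuity in the uncertainty are assumed. For fixed $r$ and $n_\xi$, this is the sample size of the uncoupled case up to logarithms in $1/\epsilon$. For linear matrix inequalities we also give a bound that holds for all feasible designs, and apply it to gain-scheduled anti-windup with jumping parameters.
\end{abstract}

\section{Introduction}

Anti-windup compensators limit the loss of performance caused by actuator saturation, and their synthesis can often be written in terms of linear matrix inequalities (LMIs) \cite{ZT,HTZ}. When the plant depends on an uncertain parameter $q$, a Lyapunov matrix common to all $q$ may not exist, and one looks for a matrix that depends on $q$. The unknown is then a function.

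The scenario approach \cite{CC} replaces a robust convex constraint by finitely many random instances, and its sample complexity is known exactly \cite{CG08}. Formentin \emph{et al.} \cite{F} extended it to parameter-dependent certificates, such as Lyapunov matrices, by giving each sample its own certificate. Their main theorem shows that $O((n_\theta+\ln(1/\delta))/\epsilon)$ samples suffice for accuracy $\epsilon$ and confidence $1-\delta$, where $n_\theta$ is the number of design variables.

Their proof eliminates the certificate separately for each $q$. This is possible when $q$ is constant in time. If the parameter can jump from $q$ to $q'$, the Lyapunov conditions link two certificates, as in $A(q)^TP(q')A(q)\prec P(q)$ \cite{DB} or $P(q')\preceq\mu P(q)$ \cite{HM}, and the elimination fails. The treatment of parameter-dependent certificates in \cite{F} is accordingly limited to time-invariant uncertainty.

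Later scenario theory does not cover this case. The bounds of Garatti and Campi \cite{GC} and the sharp bounds of Calafiore \cite{Cal} depend on the number of samples that determine the solution, and under coupling all samples may be needed (Section~\ref{sec:ex}). Statistical learning bounds \cite{Cha,LL} concern a finite-dimensional decision and one constraint per sample. In multistage problems, the recourse is either restricted to a finite-dimensional family \cite{VKR} or attached to sampled paths \cite{Mag}.

The closest results come from property testing. If the certificates range over a \emph{finite} alphabet, satisfiability on a random sample implies approximate satisfiability on the whole population \cite{GGR,AS}, with a sample size nearly linear in $1/\epsilon$ \cite{Soh,BS}. These bounds grow with the alphabet, and no such bound holds for arbitrary constraints on a real certificate. Testers modeled on linear programming were studied in \cite{CS}. To our knowledge, no distribution-free sample bound is available for general convex constraints that couple real certificates.

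This paper makes two contributions. First, in Section~\ref{sec:main}, we extend the main theorem of \cite{F} to jointly convex constraints that couple $r$ certificates of dimension $n_\xi$. For fixed $r$, the sample size is multiplied only by $O(n_\xi^8\ln^4(2n_\xi/\epsilon))$. The main step is a local-to-global theorem: if a random cluster of samples can be certified with probability $1/2$, then a single certificate function works for most independent $r$-tuples. Second, in Section~\ref{sec:aw}, we obtain a guarantee for gain-scheduled anti-windup that needs no parameterization of the schedule. Section~\ref{sec:ex} shows that neither convexity nor a dependence on $n_\xi$ can be dropped from the local-to-global theorem.

We prove that the certificate function exists, but do not give an efficient algorithm for evaluating it. Our constants are large and have not been optimized.

\subsection*{Notation}
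\begin{itemize}
\item $[m]=\{1,\dots,m\}$, and $E_m$ is the set of ordered $r$-tuples of distinct elements of $[m]$.
\item For a list $x$ and a tuple or set $e$ of indices, $x_e$ is the corresponding sublist.
\item We abbreviate $n=n_\xi\ge1$. We write $a\lesssim b$ if $a\le C_rb$ with $C_r$ depending only on $r$.
\item A $p$-random subset contains each element independently with probability $p$.
\item The uncertainty set $\Q$ is a Borel subset of a Euclidean space, and all problem data are Borel. Selections are taken measurable, up to null sets, by the Jankov--von Neumann theorem, without further comment.
\end{itemize}

\section{Scenario with coupled certificates}\label{sec:main}

We recall the uncoupled result and state its extension. We then treat LMIs, and finally reduce general convex constraints to LMIs.

\subsection{The uncoupled case}

Let $\Theta\subset\R^{n_\theta}$ be convex and compact, and let $\Xi\subseteq\R^{n}$ be convex. Let $f(\theta,\xi,q)$ be jointly convex in $(\theta,\xi)$ for each $q$. All samples in this paper are independent and follow a fixed distribution on $\Q$. The SwC problem is
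\begin{equation}\tag{SwC}\label{swc}
\min_{\theta\in\Theta,\ \xi_i\in\Xi} c^T\theta\quad\text{s.t.}\quad f(\theta,\xi_i,q^{(i)})\le0,\quad i\in[N].
\end{equation}
Put $\B(N,\epsilon,n_\theta)=\sum_{k<n_\theta}\binom Nk\epsilon^k(1-\epsilon)^{N-k}$.

\begin{proposition}[{\cite[Theorem 1]{F}, based on \cite{CG08}}]\label{prop:F}
Suppose that \eqref{swc} is feasible and has a unique optimal design $\theta^*$ for every multisample. Let $\Viol(\theta)$ be the probability of those $q$ for which no $\xi\in\Xi$ satisfies $f(\theta,\xi,q)\le0$. Then, for $\epsilon\in(0,1)$,
\[
\Pr\{\Viol(\theta^*)>\epsilon\}\le\B(N,\epsilon,n_\theta).
\]
\end{proposition}

\subsection{Coupled certificates}

Fix $r\ge2$. For each $\bq=(q_1,\dots,q_r)\in\Q^r$, let $f(\theta,\xi_1,\dots,\xi_r,\bq)$ be jointly convex in $(\theta,\xi_1,\dots,\xi_r)$. Define the convex set
\[
\C(\bq)=\{(\theta,\xi_1,\dots,\xi_r)\in\Theta\times\Xi^r:\ f(\theta,\xi_1,\dots,\xi_r,\bq)\le0\}.
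\]
The robust problem is to minimize $c^T\theta$ over $\theta$ and over functions $\xi(\cdot)$ such that $(\theta,\xi(q_1),\dots,\xi(q_r))\in\C(\bq)$ for all $\bq$. We therefore define
\begin{equation}\label{viol}
\Viol(\theta)=\inf_{\xi:\Q\to\R^n}\Pr\{(\theta,\xi(q_1),\dots,\xi(q_r))\notin\C(\bq)\},
\end{equation}
where $q_1,\dots,q_r$ are independent and $\xi$ is measurable. For $r=1$, this is the violation probability of Proposition~\ref{prop:F}.

We call $\theta$ \emph{feasible for a list} $x\in\Q^m$ if there are $\xi_1,\dots,\xi_m$ with $(\theta,\xi_e)\in\C(x_e)$ for all $e\in E_m$. Draw $N$ independent lists $x^{(1)},\dots,x^{(N)}$ of $m$ samples each, called \emph{clusters}, and consider the finite convex program
\begin{equation}\tag{SwCC}\label{swcc}
\min_{\theta\in\Theta,\ \xi^{(i)}\in\Xi^m}c^T\theta\quad\text{s.t.}\quad f(\theta,\xi^{(i)}_e,x^{(i)}_e)\le0,\quad e\in E_m,\ i\in[N].
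\end{equation}
Its optimal cost never exceeds that of the robust problem. Our main result is the following.

\begin{theorem}[Scenario with coupled certificates]\label{thm:main}
For every $r\ge2$ there is a constant $C_r$ with the following property. Let $\epsilon\in(0,1)$ and
\begin{equation}\label{m}
m\ \ge\ C_r\,\frac{n_\xi^8}{\epsilon}\,\ln^4\frac{2n_\xi}{\epsilon}.
\end{equation}
Suppose that $f$ is jointly convex, and that \eqref{swcc} is feasible and has a unique optimal design $\theta^*$ for every multisample. Then
\[
\Pr\{\Viol(\theta^*)\ge\epsilon\}\le\B(N,1/2,n_\theta).
\]
The right-hand side is at most $\delta$ when $N\ge4(n_\theta+\ln(1/\delta))$.
\end{theorem}

The theorem rests on a statement about a fixed design, which is proved in Section~\ref{sec:convex}.

\begin{theorem}[From local to global certificates]\label{thm:lg}
Let the sets $\C(\bq)$ be convex and let $m\ge r$. If $\theta$ is feasible for a random list in $\Q^m$ with probability at least $1/2$, then
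\[
\Viol(\theta)\lesssim \frac{n_\xi^8\ln^4m}{m}.
\]
\end{theorem}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Problem \eqref{swcc} is an instance of \eqref{swc} with uncertainty $x\in\Q^m$, certificate $\xi\in\Xi^m$ and jointly convex constraint function $\max_e f(\theta,\xi_e,x_e)$. Apply Proposition~\ref{prop:F} at accuracy $1/2$. Outside an event of probability at most $\B(N,1/2,n_\theta)$, the design $\theta^*$ satisfies the hypothesis of Theorem~\ref{thm:lg}. If $C_r$ is large enough, \eqref{m} then gives $\Viol(\theta^*)<\epsilon$. The last claim follows from the Chernoff bound $\B(N,1/2,n_\theta)\le2^{n_\theta}(3/4)^N$.
\end{proof}

\begin{remark}[Comparison with the uncoupled case]
If $f$ depends only on $(\theta,\xi_1,q_1)$, then \eqref{swcc} is \eqref{swc} with $Nm$ samples, for which Proposition~\ref{prop:F} is tight \cite{CG08}. The total sample size $Nm$ in Theorem~\ref{thm:main} is therefore optimal for this program up to a factor $O(n_\xi^8\ln^4(2n_\xi/\epsilon))$. Common certificates are also a special case, obtained by imposing $\xi_1=\xi_2$.
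\end{remark}

\subsection{Linear matrix inequalities}

For LMIs a single cluster is enough, and optimality plays no role.

\begin{theorem}[Coupled LMIs]\label{thm:lmi}
Suppose that each $\C(\bq)$ is the solution set of a nonstrict LMI of size at most $\ell$ in $(\theta,\xi_1,\dots,\xi_r)$. Let $N\ge2r$ and $\delta\in(0,1)$. With probability at least $1-\delta$ over $x\in\Q^N$, every $\theta$ that is feasible for $x$ satisfies
\begin{equation}\label{lmibound}
\Viol(\theta)\lesssim\frac{n_\xi\,(n_\theta+n_\xi^2\ln N)\ln(Nn_\xi\ell)+\ln(1/\delta)}{N}.
\end{equation}
\end{theorem}

The sampled problem has more variables than samples, so a direct uniform convergence argument gives nothing. Instead, we detect a violation of size $2^{-h}$ by looking at only $O(n2^h)$ certificates, and sum over $h$. We need two lemmas.

\begin{lemma}\label{lem:count}
For $i\in[K]$, let $T_i=\{y\in\R^D:\ \exists z\in\R^n,\ L_i(y,z)\succeq0\}$, where $L_i$ is symmetric, affine and of size at most $\ell$. As $y$ varies, the vector $(\mathbf 1\{y\in T_i\})_{i\in[K]}$ takes at most $\big(3K(\ell+2n)^{n+1}\big)^{D+1}$ values.
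\end{lemma}

\begin{proof}
Take a finite set $Y$ of points that realize all the vectors. Append to each $L_i$ the $2n$ inequalities $|z_j|\le R$, with $R$ so large that no membership of a point of $Y$ changes. Let $O_i=\{y:\exists z,\ L_i(y,z)+\sigma I\succ0\}$, an open convex set. By compactness in $z$, for small $\sigma>0$ the points of $Y\cap T_i$ lie in $O_i$, and the other points of $Y$ lie outside its closure.

We claim that $\partial O_i$ lies in the zero set of a nonzero real polynomial of degree at most $\Delta=(\ell+2n)^{n+1}$. Assume $O_i\neq\emptyset$ and put $p=\det(L_i+\sigma I)$. For $y\in O_i$, the function $\ln p(y,\cdot)$ has a unique maximizer $z(y)$ on the bounded set where $L_i+\sigma I\succ0$. Its Hessian is negative definite because of the appended inequalities. Hence $z(y)$ and $\varphi(y)=p(y,z(y))>0$ are analytic. Moreover $\varphi(y)\to0$ as $y$ tends to a point of $\partial O_i$, since every limit of $L_i(y,z(y))+\sigma I$ is then singular.

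The points $(y,z(y),\varphi(y))$ form a connected subset of the complex variety
\[
\{(y,z,t):\ \nabla_zp(y,z)=0,\ t=p(y,z)\}.
\]
At these points the Jacobian with respect to $(z,t)$ is nonsingular. They therefore lie on one irreducible component of dimension $D$. By B\'ezout's inequality this component has degree at most $\Delta$, and linear projection does not increase the degree \cite{Hei}. Projecting to $(y,t)$ gives an irreducible polynomial $P$ of degree at most $\Delta$ with $P(y,\varphi(y))=0$ on $O_i$. Since $\varphi>0$, $P$ is not divisible by $t$. Thus $P(\cdot,0)$ is nonzero and vanishes on $\partial O_i$. Its real or imaginary part proves the claim.

Let $P_*$ be the product of these $K$ polynomials. Membership in each $O_i$ is constant on the connected components of $\{P_*\ne0\}$. Each point of $Y$ can be moved into this set without changing its memberships. A real variety of equations of degree at most $k$ in $\R^{D+1}$ has at most $k(2k-1)^D$ components \cite{Mil}. Applying this to $\{tP_*(y)=1\}$, with $k=K\Delta+1$, completes the proof.
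\end{proof}

The next lemma is a sampling-and-discarding estimate in the spirit of \cite{CG11}. We prove it by the subsampling argument of Clarkson and Shor \cite{ClS}.

\begin{lemma}\label{lem:test}
Let $Z_1,Z_2,\dots$ be iid closed convex subsets of $\R^n$, possibly empty, and let $t=\inf_z\Pr\{z\notin Z_1\}$. Put $m_h=12n2^h$. Let $F_h=1$ if every $z\in\R^n$ lies outside more than $n$ of $Z_1,\dots,Z_{m_h}$, and $F_h=0$ otherwise. Then, for every $H\ge1$,
\[
\frac{t-2^{-H}}4\ \le\ \E\sum_{h=1}^H2^{-h}F_h\ \le\ 48\,t .
\]
\end{lemma}

\begin{proof}
Take $z$ that nearly attains $t$, and apply Markov's inequality to the number of pairs of sets that both miss $z$. In the limit, $\E F_h\le\min\{1,(12\cdot2^ht)^2\}$. The terms with $2^{-h}\le12t$ contribute at most $24t$, and so do the remaining terms. This is the upper bound.

Now suppose $2^{-h}\le t$. For $R\subseteq[m_h]$, let $z_R$ be the point of least norm in $\bigcap_{i\in R}Z_i$, when this set is nonempty. If $F_h=0$, then $z_I$ exists for some $I$ with $|I|\ge m_h-n$. Apply Helly's theorem to the sets $Z_i$, $i\in I$, and the open ball of radius $\|z_I\|$ about the origin. It gives $I_0\subseteq I$ with $|I_0|\le n$ and $z_{I_0}=z_I$.

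Let $R$ be an independent $1/2$-random subset of $[m_h]$. When $F_h=0$, we have $I_0\subseteq R\subseteq I$ with probability at least $4^{-n}$. In that case $z_R$ exists, and the number $V$ of indices $i\notin R$ with $z_R\notin Z_i$ is at most $n$. On the other hand, given $R$ and $(Z_i)_{i\in R}$ such that $z_R$ exists, the mean of $2^{-V}$ is at most $(1-t/2)^{m_h-|R|}$. Averaging over $R$,
\[
4^{-n}\Pr\{F_h=0\}\le2^n(1-t/4)^{m_h}\le2^n\exp(-3n).
\]
Hence $\E F_h\ge1/2$. If $t\ge2^{-H}$, some $h\in[H]$ has $t/2\le2^{-h}\le t$, and the lower bound follows. Otherwise it is trivial.
\end{proof}

We prove Theorem~\ref{thm:lmi} in a stronger form, in which the LMIs may depend on the sample. This form is needed for general convex constraints. Theorem~\ref{thm:lmi} is the case $\C^W=\C$.

\begin{proposition}\label{prop:pool}
Let $N\ge2r$ and $n_\theta\ge0$. For every $W\subseteq\Q$ with $|W|\le2N$ and every $\bq$, let $\C^W(\bq)\subseteq\C(\bq)$ be the solution set of a nonstrict LMI of size at most $\ell$. Assume that $\C^W(\bq)\subseteq\C^{W'}(\bq)$ whenever $W\subseteq W'$. Draw $x\in\Q^N$ and let $W_0$ be its set of entries. With probability at least $1-\delta$, inequality \eqref{lmibound} holds for every $\theta$ that is feasible for $x$ under the constraints $\C^{W_0}$.
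\end{proposition}

\begin{proof}
\emph{Step 1: it suffices to find $r$ different functions.}
Let $\widetilde\C(\bq)$ be the set of $(\theta,\xi_1,\dots,\xi_r)$ such that
\[
(\theta,\xi_{\pi(1)},\dots,\xi_{\pi(r)})\in\C(q_{\pi(1)},\dots,q_{\pi(r)})
\]
for all $r$ cyclic shifts $\pi$. Define $\widetilde\C^W$ in the same way; it is given by an LMI of size at most $r\ell$. Suppose that functions $z_1,\dots,z_r$ satisfy
\begin{equation}\label{partite}
\Pr\{(\theta,z_1(q_1),\dots,z_r(q_r))\notin\widetilde\C(\bq)\}\le v .
\end{equation}
Relabeling the $q_i$ shows that, for each $\pi$, the point $(\theta,z_{\pi(1)}(q_1),\dots,z_{\pi(r)}(q_r))$ lies in $\C(\bq)$ with probability at least $1-v$. When all $r$ points lie in $\C(\bq)$, so does their mean. The function $\xi=(z_1+\dots+z_r)/r$ thus shows that $\Viol(\theta)\le rv$.

\emph{Step 2: stages.}
Put $M=\lfloor N/r\rfloor\ge2$, and split the first $rM$ entries of $x$ into lists $b_1,\dots,b_r\in\Q^M$. Let $b_1',\dots,b_r'$ be independent copies of these lists, and let $j_1,\dots,j_r$ be independent and uniform on $[M]$. Let $W_k$ be the set of entries of $x,b'_1,\dots,b'_k$.

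For given $x$ and $\theta$, an \emph{assignment of stage $k$} consists of functions $z_1,\dots,z_k:\Q^M\to\R^n$ and vectors $\xi_{i,j}$ for $i>k$, $j\in[M]$. Its \emph{error} is the probability, over the $b_i'$ and the $j_i$, that
\[
\big(\theta,z_1(b'_1),\dots,z_k(b_k'),\xi_{k+1,j_{k+1}},\dots,\xi_{r,j_r}\big)
\notin\widetilde\C^{W_k}\big(b'_{1,1},\dots,b'_{k,1},b_{k+1,j_{k+1}},\dots,b_{r,j_r}\big).
\]
A feasible $\theta$ has an assignment of stage $0$ with error $v_0=0$. An assignment of stage $r$ with error $v$ yields \eqref{partite}. Indeed $\widetilde\C^{W_r}\subseteq\widetilde\C$, and by Fubini's theorem we can fix the entries $b'_{i,j}$ with $j\ge2$ without increasing the error.

\emph{Step 3: from stage $k-1$ to stage $k$.}
Let $a=(b_1',\dots,b'_{k-1},j_{k+1},\dots,j_r)$. Together with the lists $b_i$, $i>k$, it determines the parameter values in all positions other than $k$. For $q\in\Q$ and $y\in\R^{(r-1)n}$, let $Z(a,q,\theta,y)$ be the set of $z\in\R^n$ such that the constraint $\widetilde\C^{W_k}$ holds with parameter $q$ and certificate $z$ in position $k$, and with certificates $y$ in the other positions. This set is closed and convex. For given arguments, it depends on $b_k$ and $b_k'$ only through the union of their entries.

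An assignment of stage $k-1$, with error $v_{k-1}$, supplies certificates $y(a)$ for the other positions. For fixed $x$ and $b_k'$, put
\[
t(q)=\inf_z{\Pr}_a\{z\notin Z(a,q,\theta,y(a))\}.
\]
Since $W_{k-1}\subseteq W_k$, the choice $z=\xi_{k,j}$ gives $\frac1M\sum_jt(b_{k,j})\le v_{k-1}$ for every $b_k'$. Choose $z_k(b_k')$ to attain $t(b'_{k,1})$ within $1/M$. The entries of $b_k'$ are exchangeable, so the resulting assignment of stage $k$ has error
\[
v_k\le\frac1M+\E_{b_k'}\frac1M\sum_jt(b'_{k,j}).
\]

Let $a_1,a_2,\dots$ be independent copies of $a$, and put $H=\lceil\log_2M\rceil$. For arbitrary $\theta,y_1,\dots,y_{m_h}$, let $F_h(q)$ be the indicator of Lemma~\ref{lem:test} for the sets $Z(a_i,q,\theta,y_i)$. Define
\[
G_h=\max_{\theta,y_1,\dots,y_{m_h}}\sum_{j=1}^M\big[F_h(b'_{k,j})-2F_h(b_{k,j})\big],
\qquad
\Gamma_k=\E\Big[\sum_{h=1}^H2^{-h}G_h\,\Big|\,x\Big].
\]
Apply Lemma~\ref{lem:test} with $y_i=y(a_i)$, using its lower bound at the points $b'_{k,j}$ and its upper bound at the points $b_{k,j}$. We obtain
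\begin{equation}\label{rec}
v_k\le384\,v_{k-1}+\frac{2+4\Gamma_k}{M}.
\end{equation}
The quantity $\Gamma_k$ depends on $x$, but not on $\theta$ or on the assignment.

\emph{Step 4: bounding $\Gamma_k$.}
We use the symmetrization of Vapnik and Chervonenkis \cite{VC}. Condition on the $a_i$, on the entries of $x$ outside $b_k$, and on the unordered pairs $\{b_{k,j},b'_{k,j}\}$. The orders within the pairs remain independent and uniform.

We have $F_h(q)=0$ exactly when one of $\binom{m_h}{n}$ LMIs in $z$, each of size at most $m_hr\ell$, is feasible. Apply Lemma~\ref{lem:count} with $D=n_\theta+(r-1)nm_h$ and $K\le2Mm_h^n$, noting that $m_h\le24nM$. The number of patterns of $F_h$ on the $2M$ points is at most a deterministic number $\Pi_h$ with
\[
\ln\Pi_h\lesssim(n_\theta+n^22^h)\,n\ln(Nn\ell).
\]
Fix a pattern and a pair $j$. The mean of $\exp\big([F_h(b'_{k,j})-2F_h(b_{k,j})]/3\big)$ over the order of the pair is $1$, $\exp(-1/3)$, or $\frac12(\exp(1/3)+\exp(-2/3))<1$. Hence $\E\exp(G_h/3)\le\Pi_h$. Since $\sum_h2^{-h}\le1$, the inequalities of Jensen and H\"older give $\E\exp(\Gamma_k/3)\le\prod_h\Pi_h^{2^{-h}}$. With probability at least $1-\delta$ we therefore have
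\[
\Gamma_k\le3\sum_{h=1}^H2^{-h}\ln\Pi_h+3\ln(r/\delta)\qquad\text{for all }k\in[r].
\]
On this event, iterating \eqref{rec} and using Steps 1 and 2 gives \eqref{lmibound}.
\end{proof}

\subsection{General convex constraints}\label{sec:convex}

Lemma~\ref{lem:count} has no analogue for arbitrary convex sets. We shall replace each $\C(\bq)$ by an inscribed polytope with a controlled number of facets, while keeping a sizable part of the cluster feasible.

The first lemma finds many almost disjoint tuples in any family of sets that is not too small. It is an inequality of reverse hypercontractive type \cite{MOS}, and we prove it by Marton's coordinatewise coupling \cite{Mar}.

Let $k,m\ge2$, $p=1/(2k)$, and let $I$ be an index set with $|I|\le m$. Let $\rho_0$ be the law on $\{0,1\}^k$ with mass $p$ at each unit vector and mass $1/2$ at zero. Let $\rho$ be the mixture of $\rho_0$, with weight $1-1/m$, and the uniform law, with weight $1/m$. Generate $A_1,\dots,A_k\subseteq I$ by drawing the membership vector of each index independently from $\rho$.

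\begin{lemma}\label{lem:disjoint}
If a $p$-random subset of $I$ belongs to a family $\mathcal A$ with probability $\gamma$, then
\[
\Pr\{A_1,\dots,A_k\in\mathcal A\}\ge\gamma^\kappa/4,\qquad\kappa=2k^2\ln(2^km).
\]
\end{lemma}

\begin{proof}
Assume $\gamma>0$. The law of a $p$-random set conditioned on $\mathcal A$ has relative entropy $\ln(1/\gamma)$ with respect to the unconditioned law. We couple $k$ copies of the conditioned law, one index at a time.

Let $p_j$ be the probability that copy $j$ contains the current index, given its own past. Put $P=\sum_jp_j$ and $S=\sum_j\kl(p_j\|p)$, where $\kl$ is the binary relative entropy. The inequalities of Cauchy--Schwarz and Pinsker give $(P-1/2)^2\le kS/2$.

If $P\le1$, give the index to at most one copy, choosing copy $j$ with probability $p_j$. Let $\phi(u,v)=u\ln(u/v)-u+v$, so that $0\le\phi(u,v)\le(u-v)^2/v$. The relative entropy of this step with respect to $\rho_0$ is
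\[
\sum_j\phi(p_j,p)+\phi(1-P,1/2)\le S+2(P-1/2)^2\le(k+1)S .
\]
Replacing $\rho_0$ by $\rho$ adds at most $-\ln(1-1/m)$.

If $P>1$, let the copies decide independently. The relative entropy with respect to $\rho$ is at most $\ln(2^km)$, and now $S\ge1/(2k)$.

In both cases the step costs at most $(\kappa/k)S-\ln(1-1/m)$. By the chain rule, the means of $S$ sum over the indices to $k\ln(1/\gamma)$. The whole coupling thus has relative entropy at most $\kappa\ln(1/\gamma)+\ln4$ with respect to $\rho^{\otimes I}$. It is concentrated on $\mathcal A^k$, so this relative entropy is at least $-\ln\rho^{\otimes I}(\mathcal A^k)$.
\end{proof}

Let $\mathcal H$ be the family of open halfspaces of $\R^D$ with rational coefficients. Let $x=(x_i)_{i\in I}$ have independent entries, and let $g(x)\in\R^D\cup\{\perp\}$, where the symbol $\perp$ lies in no halfspace. For $J\subseteq I$, put $\nu_J(H)=\Pr\{g(x)\in H\mid x_J\}$. The next lemma says that a halfspace which is likely given a random part of the sample is already not too unlikely given a few entries of that part.

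\begin{lemma}\label{lem:few}
Let $m\ge2$, $|I|\le m$ and $\beta,\eta\in(0,1/2]$. Let $A\subseteq I$ be $p$-random and independent of $x$, with $p=1/(2D+2)$. There are an integer $s$ and a number $\alpha\in(0,1)$, depending only on $D,m,\beta,\eta$, such that
\[
s+\ln(1/\alpha)=O\big(D^3\ln m\,\ln(1/(\beta\eta))\big)
\]
and the following holds with probability at least $1-\eta$. For every $H\in\mathcal H$ with $\nu_A(H)\ge\beta$, there is $J\subseteq A$ with $|J|\le s$ and $\nu_J(H)\ge\alpha$.
\end{lemma}

\begin{proof}
Put $k=D+1$, take $\kappa$ from Lemma~\ref{lem:disjoint}, and set
\[
\omega=\frac{(\beta\eta)^\kappa}{16},\qquad s=\Big\lceil\log_2\frac3\omega\Big\rceil,\qquad L=\Big\lceil\frac{(k+1)^k}{\omega}\Big\rceil,\qquad\alpha=\frac{\omega}{kL}.
\]
These have the stated size. Suppose that the property fails with probability greater than $\eta$. Let $H(A,x_A)$ be a halfspace for which it fails, if there is one, and the empty set otherwise. Then $\Pr\{g(x)\in H(A,x_A)\}\ge\beta\eta$. For each $x$, apply Lemma~\ref{lem:disjoint} to the family $\{A:g(x)\in H(A,x_A)\}$. By Jensen's inequality,
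\begin{equation}\label{common}
\Pr\{g(x)\in H(A_j,x_{A_j})\text{ for all }j\in[k]\}\ge4\omega .
\end{equation}

Let $O$ be the set of indices that lie in at least two of the $A_j$. Since $\E2^{|O|}\le(1+1/m)^m<3$, we have $\Pr\{|O|>s\}\le\omega$. Now fix $A_1,\dots,A_k$ with $|O|\le s$. Put $H_j^1=H(A_j,x_{A_j})$, and obtain $H_j^2,\dots,H_j^L$ by redrawing $x_{A_j\setminus O}$ independently each time.

For $l\ge2$, the set $H_j^l$ is conditionally independent of $g(x)$ given $x_{A_j\cap O}$. By the choice of the halfspaces,
\[
\Pr\{g(x)\in H_j^l\}=\E\,\nu_{A_j\cap O}(H_j^l)\le\alpha .
\]
For $\mathbf l\in[L]^k$, consider the event that some point of $\R^D$ lies in $H_1^{l_1},\dots,H_k^{l_k}$ and in none of the other sets $H_j^l$. The sets $A_j\setminus O$ are disjoint. Given $x_O$, the $H_j^l$ are therefore independent, and identically distributed for each $j$. So these $L^k$ events have the same probability.

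At most $(kL+1)^D$ of them occur together, since $kL$ halfspaces of $\R^D$ produce at most $\sum_{i\le D}\binom{kL}i$ membership patterns \cite{Mat}. Hence
\[
\Pr\{g(x)\in H_j^1\text{ for all }j\}\le kL\alpha+\frac{(kL+1)^D}{L^{D+1}}\le2\omega .
\]
The left-hand side of \eqref{common} is thus at most $3\omega$, a contradiction.
\end{proof}

We also use two classical facts.
\begin{itemize}
\item \emph{Centerpoints} \cite{Rado}. Every probability measure on $\R^D$ has a point such that each closed halfspace containing it has measure at least $1/(D+1)$.
\item \emph{Nets} \cite{HW}. If a measure of mass at most one is concentrated on a set in $\R^D$, then $O((D/\alpha)^2)$ points of that set suffice to meet every halfspace of measure at least $\alpha$.
\end{itemize}

\begin{proof}[Proof of Theorem~\ref{thm:lg}]
Freeze $\theta$, and regard $\C(\bq)$ as a convex subset of $\R^D$ with $D=rn$. Put $p=1/(2D+2)$. We may assume $pm\ge48r$, since otherwise the claimed bound is trivial. Let $g(x)\in(\R^n)^m$ be a choice of certificates for the list $x$ when they exist, and $\perp$ otherwise. Thus $g_e(x)\in\C(x_e)\cup\{\perp\}$ for each $e\in E_m$. Take $s$ and $\alpha$ from Lemma~\ref{lem:few} with
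\[
\beta=\frac1{4(nm+1)},\qquad\eta=\frac1{12m^r}.
\]
Then $s+\ln(1/\alpha)\lesssim n^3\ln^2m$.

\emph{The polytopes.}
Let $e\in E_m$, and let $J\subseteq[m]\setminus e$ have size at most $s$. Consider the law of $g_e$ on $\R^D$ given $x_e=\bq$ and $x_J=w$. Choose a net $\mathcal N_{e,J}(\bq,w)\subseteq\C(\bq)$ for this law at level $\alpha$. Define
\[
\C^W(\bq)=\operatorname{conv}\bigcup_{e,\ J,\ w\in W^J}\mathcal N_{e,J}(\bq,w).
\]
This set increases with $W$, and lies in $\C(\bq)$ by convexity. For $|W|\le2m$, it is the convex hull of at most $K$ points, where $K\lesssim m^r(2m^2+1)^s(n/\alpha)^2$. It is therefore described by at most $\ell=K^D+2D$ linear inequalities, that is, by a diagonal LMI with
\begin{equation}\label{ell}
\ln\ell\lesssim n^4\ln^3m .
\end{equation}

\emph{A random part of the list is feasible for the polytopes.}
Let $A\subseteq[m]$ be $p$-random and independent of $x$. Consider the following events:
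\begin{enumerate}
\item[(i)] $\Pr\{g\ne\perp\mid A,x_A\}\ge1/4$;
\item[(ii)] for every $e\in E_m$, the conclusion of Lemma~\ref{lem:few} holds for $g_e$ and $A\setminus e$, with $I=[m]\setminus e$ and $x_e$ held fixed;
\item[(iii)] $|A|\ge pm/2$.
\end{enumerate}
Event (i) has probability at least $1/3$, because $\Pr\{g\ne\perp\}\ge1/2$. Event (ii) fails with probability at most $m^r\eta=1/12$. By Chebyshev's inequality, (iii) fails with probability at most $4/(pm)\le1/12$. All three therefore hold with probability at least $1/6$.

Suppose that they hold, and let $W$ be the set of entries of $x_A$. Let $\xi\in\R^{nm}$ be a centerpoint of the law of $g$ given $x_A$ and $g\ne\perp$. We claim that $\xi_e\in\C^W(x_e)$ for every $e\in E_m$ with entries in $A$.

If not, some $H\in\mathcal H$ contains $\xi_e$ and misses the compact convex set $\C^W(x_e)$. The centerpoint property and (i) give $\Pr\{g_e\in H\mid x_A\}\ge\beta$. By (ii), some $J\subseteq A\setminus e$ with $|J|\le s$ satisfies $\Pr\{g_e\in H\mid x_e,x_J\}\ge\alpha$. Then $H$ meets $\mathcal N_{e,J}(x_e,x_J)\subseteq\C^W(x_e)$, a contradiction.

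\emph{Conclusion.}
There is thus a fixed $A$, with $|A|\ge pm/2$, for which the iid list $x_A$ is feasible under its polytopes with probability at least $1/6$. Apply Proposition~\ref{prop:pool} with $N=|A|$, $n_\theta=0$ and $\delta=1/7$. Its event has probability at least $6/7$, so the two events intersect. As $\Viol(\theta)$ is not random, \eqref{lmibound} and \eqref{ell} give
\[
\Viol(\theta)\lesssim\frac{n^3\ln m\cdot n^4\ln^3m}{pm}\lesssim\frac{n^8\ln^4m}{m}.\qedhere
\]
\end{proof}

\section{Gain-scheduled anti-windup design}\label{sec:aw}

Consider the saturated closed loop studied in \cite{F}, with state $\chi$ and no external input:
\begin{align*}
\dot\chi&=A(q)\chi+\big(B_q(q)+B_v(q)D_{aw}\big)\dz(u),\\
u&=C_u(q)\chi+\big(D_q(q)+D_v(q)D_{aw}\big)\dz(u).
\end{align*}
Here $\dz(u)=u-\mathrm{sat}(u)$, with saturation levels $\bar u_k$. We now let $q$ be measured and piecewise constant in time, and let the gain $D_{aw}$ depend on its current value.

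Fix $\sigma,\lambda>0$ and $\mu\ge1$. The design variable is a symmetric matrix $\theta=\bar Q$, which describes a set of initial states. The certificate is $\xi=\{Q,Y,U,X\}$, with $Q$ symmetric and $U$ diagonal. We use the usual regional conditions \cite{HTZ,F}, with a decay rate added:
\begin{equation}\label{local}
\begin{gathered}
Q\succeq\bar Q\succeq\sigma I,\qquad U\succeq\sigma I,\qquad
\begin{bmatrix}\bar u_k^2&Y_{[k]}\\Y_{[k]}^T&Q\end{bmatrix}\succeq0\quad\text{for all }k,\\
\He\begin{bmatrix}(A(q)+\frac\lambda2I)Q&B_q(q)U+B_v(q)X\\C_u(q)Q-Y&D_q(q)U+D_v(q)X-U\end{bmatrix}\preceq-\sigma I .
\end{gathered}
\end{equation}
Here $\He Z=Z+Z^T$, and $Y_{[k]}$ is row $k$ of $Y$. Let $\C(q,q')$ impose \eqref{local} on $(\xi,q)$ and on $(\xi',q')$, together with the coupling $Q\preceq\mu Q'$. For $\mu=1$ this forces a common Lyapunov matrix, and larger $\mu$ relaxes that requirement.

\begin{theorem}[Scheduled anti-windup under jumps]\label{thm:aw}
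Choose $N$ so that the bound of Theorem~\ref{thm:lmi}, with $r=2$, is less than $\epsilon$. With confidence $1-\delta$, every $\bar Q$ that is feasible for the $N$ samples admits functions $D_{aw}(\cdot)$ and $Q(\cdot)$ with the following property.

Let $J\ge1$, and let the parameter take independent values $q_0,\dots,q_J$, drawn from the sampling distribution, on intervals $[t_j,t_{j+1})$ with $t_0=0$ and $t_{j+1}-t_j\ge\lambda^{-1}\ln\mu$. With probability at least $1-J\epsilon$, every solution with $\chi(0)^T\bar Q^{-1}\chi(0)\le1$ satisfies
\[
\chi(t)^TQ(q_j)^{-1}\chi(t)\le\mu^j\exp(-\lambda t),\qquad t\in[t_j,t_{j+1}),\quad 0\le j\le J .
\]
\end{theorem}

\begin{proof}
Theorem~\ref{thm:lmi} gives a function $\xi(\cdot)$ that violates $\C$ with probability at most $\epsilon$. Set $D_{aw}(q)=X(q)U(q)^{-1}$ where $U(q)$ is invertible, and zero elsewhere. With probability at least $1-J\epsilon$, the constraint holds for all $J$ consecutive pairs.

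Work on this event, and put $V_j=\chi^TQ(q_j)^{-1}\chi$. The lower right block in \eqref{local} makes the algebraic loop well posed \cite{HTZ}. If $V_j\le1$, then $|Y_{[k]}Q^{-1}\chi|\le\bar u_k$ for all $k$, and hence
\[
\dz(u)^TU^{-1}\big(u-\dz(u)-YQ^{-1}\chi\big)\ge0 .
\]
Evaluating the last inequality of \eqref{local} at the vector $(Q^{-1}\chi,U^{-1}\dz(u))$ then gives $\dot V_j\le-\lambda V_j$. Initially $V_0\le1$. At a jump, the coupling gives $V_{j+1}\le\mu V_j$. Since $\mu^j\exp(-\lambda t_j)\le1$, the claim follows by induction on $j$.
\end{proof}

\begin{remark}
Applying Proposition~\ref{prop:F} to sampled parameter trajectories would not give this result. The certificates, and hence the gains, could then depend on future values of the parameter. Theorem~\ref{thm:aw} provides a gain that depends only on the current value.
\end{remark}

\section{Examples}\label{sec:ex}

The following analytical examples, all with $r=2$, delimit the results.

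\subsection{Every sample can determine the solution}
Let $q$ be uniform on $[0,1)$ and let $\Theta=[0,N]$. Require $0\le\xi_1,\xi_2\le\theta$, and $\xi_2\ge\xi_1+1$ whenever $q_2>q_1$. Almost surely, the least $\theta$ that is feasible for $N$ samples is $N-1$. Deleting any sample lowers it, and adding a new sample raises it. Bounds based on the number of support samples are therefore vacuous here.

Nevertheless, the function $\xi(q)=\lfloor Nq\rfloor$ shows that $\Viol(N-1)\le1/(2N)$. Theorem~\ref{thm:lmi} gives this rate up to logarithmic factors.

\subsection{The dimension of the certificates must appear}
Let $\epsilon\le1/2$. Let $q=(w,v)\in\R^n\times\R$ be standard Gaussian with probability $2\epsilon$, and zero otherwise. Require $\xi_1=\xi_2$ and $w_1^T\xi_1=v_1$.

A function $\xi(\cdot)$ satisfies the constraint only if $w_1^T\xi(q_2)=v_1$. Given $q_1\ne0$, this has probability zero, so $\Viol\ge2\epsilon$. On the other hand, a list with at most $n$ nonzero entries is almost surely feasible. If $m\le n/(4\epsilon)$, Markov's inequality shows that a random list of length $m$ is feasible with probability greater than $1/2$. Thus the bounds of Theorems~\ref{thm:lg} and~\ref{thm:lmi} must grow at least linearly in $n_\xi$, unlike the bound of Proposition~\ref{prop:F}.

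\subsection{Convexity is needed}
Let $q$ be uniform on $[K]$, and label the $m$-element subsets of $[K]$ by distinct real numbers. Require that $\xi_1=\xi_2$ be the label of a subset that contains $q_1$. Every list of length $m$ is feasible.

For any function $\xi(\cdot)$, however, the constraint forces $q_1$ into a set of $m$ points determined by $q_2$. Hence $\Viol\ge1-m/K$. Since $K$ is arbitrary, Theorem~\ref{thm:lg} has no analogue for general nonconvex constraints, even with $n_\xi=1$.

\section{Conclusions}

The scenario with certificates theorem extends to jointly convex constraints that couple a fixed number of certificates. The certificate function needs no parameterization. The sample size stays linear in $n_\theta$ and $\ln(1/\delta)$, and linear in $1/\epsilon$ up to logarithms, at the price of a polynomial factor in $n_\xi$. The best exponent of $n_\xi$ in Theorem~\ref{thm:lg} lies between one and eight and remains open, as does the efficient evaluation of the certificate function.

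\end{document}
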